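# A SHORT PROOF OF THE CENTRAL LIMIT THEOREM FOR THE $L_1$-NORM DENSITY ESTIMATOR PROCESS

Claude

*Autonomous unpublished manuscript*

Giné, Mason and Zaitsev proved a functional central limit theorem for the $L_1$-distance between a kernel density estimator and its mean. It holds for every density on the line, for uniformly bounded classes of kernels supported in $[-1/2,1/2]$ whose $L_2$-entropy is integrable, and for bandwidths with $h_n\to0$ and $\sqrt n\,h_n\to\infty$. A short proof is given here. The limit theorem is obtained for a Poisson sample, and the whole process is then de-Poissonized at once by conditioning on an event of nonvanishing probability. The argument needs only $h_n\to0$ and $nh_n\to\infty$. A brief supplement extends the theorem to classes of square-integrable kernels, with the same support, that satisfy Dudley's entropy condition.

*AMS subject classifications.* 60F05, 60F17, 62G07.

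*Key words and phrases.* Kernel density estimator, $L_1$-norm, functional central limit theorem, de-Poissonization, metric entropy.

## 1. Introduction: The $L_1$-error as a process indexed by kernels

Consider independent real random variables $X,X_1,X_2,\dots$ that share a Lebesgue density $f$, about which nothing is assumed, and positive bandwidths $h_n$. Write $\mathcal L$ for the space of square-integrable functions that vanish outside $[-1/2,1/2]$. Each kernel $K\in\mathcal L$ gives an estimator
$$f_{n,K}(x):=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),\qquad x\in\mathbf R,$$
and the subject of this paper is the process
$$\xi_n(K):=\sqrt n\,\big\{\|f_{n,K}-Ef_{n,K}\|_1-E\|f_{n,K}-Ef_{n,K}\|_1\big\}.$$

The question of the limit law of the $L_1$-error was raised by Devroye and Györfi (1985). Csörgő and Horváth (1988) and Horváth (1991) answered it under regularity assumptions. Mason, using the Poissonization method of Beirlant and Mason (1995), proved that $\xi_n(K)$ is asymptotically normal for every $f$ when $K$ is bounded, $h_n\to0$ and $\sqrt n\,h_n\to\infty$ [see Eggermont and LaRiccia (2001)]. Giné, Mason and Zaitsev (2003), henceforth GMZ, made this result uniform over classes of kernels. Their scheme was later used by Zaitsev (2003) to obtain rates, under the same bandwidth condition, and by Lee, Song and Whang (2013) to construct tests. We know of no other proof of the functional theorem.

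The limiting covariance in GMZ is
$$\sigma(K_1,K_2):=\|K_1\|_2\|K_2\|_2\int_{-1}^1\operatorname{Cov}\Big(\big|\sqrt{1-\rho^2(t)}\,Z_1+\rho(t)Z_2\big|,\,|Z_2|\Big)\,dt.$$
Here $\rho(t)=\int K_1(u)K_2(u+t)\,du/(\|K_1\|_2\|K_2\|_2)$, the variables $Z_1,Z_2$ are independent and standard normal, and $\sigma=0$ if either kernel is null. Let $W$ be the isonormal process on $L_2(\mathbf R)$, that is, the centered Gaussian process whose covariance is the inner product. Then, equivalently,
$$\sigma(K_1,K_2)=\int_{-1}^1\operatorname{Cov}\big(|W(K_1)|,\,|W(K_2(\cdot+t))|\big)\,dt.\tag{1.1}$$

Put $\partial_2(K_1,K_2):=\|K_1-K_2\|_2$, and let $N(\mathcal K,\partial_2,\varepsilon)$ be the number of balls of radius $\varepsilon$ needed to cover $\mathcal K$. Weak convergence in $\ell^\infty(\mathcal K)$ is meant as in van der Vaart and Wellner (1996), with a tight limit.

**THEOREM 1.1.** *Suppose that the class $\mathcal K\subset\mathcal L$ is uniformly bounded and that*
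$$\int_0^\infty\log N(\mathcal K,\partial_2,\varepsilon)\,d\varepsilon<\infty.\tag{1.2}$$
*Let $h_n\to0$ and $nh_n\to\infty$. Then, for every density $f$, the processes $\xi_n$ converge weakly in $\ell^\infty(\mathcal K)$ to a centered Gaussian process $\xi$ with covariance $\sigma$.*

This is Theorem 1.1 of GMZ, with their condition $\sqrt n\,h_n\to\infty$ relaxed to $nh_n\to\infty$. One further estimate weakens the hypotheses on $\mathcal K$ as well.

**THEOREM 1.2.** *Let $h_n\to0$ and $nh_n\to\infty$. The conclusion of Theorem 1.1 holds for every class $\mathcal K\subset\mathcal L$, uniformly bounded or not, such that*
$$\int_0^\infty\sqrt{\log N(\mathcal K,\partial_2,\varepsilon)}\,d\varepsilon<\infty.\tag{1.3}$$

**EXAMPLE 1.1.** For the class of all kernels in $\mathcal L$ of total variation at most 1, the entropy $\log N(\mathcal K,\partial_2,\varepsilon)$ is of order $1/\varepsilon$. [The upper bound follows from Theorem 2.7.5 of van der Vaart and Wellner (1996), and the lower bound already holds for the 1-Lipschitz kernels.] This class satisfies (1.3) but not (1.2).

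The proof in GMZ passes from Poisson samples to samples of fixed size twice. For tightness, it uses a comparison inequality on sets of probability at most $1/2$, combined with sharp Rosenthal inequalities and restricted chaining. For the finite-dimensional distributions, it uses Fourier inversion, after a truncation based on the theorems of Lusin and Egorov and several applications of Berry–Esseen bounds. None of these tools is needed here. Three observations replace them.

First, one extra sample point changes the normalized error by $O(n^{-1/2})$, uniformly in $K$. So it suffices to condition the Poisson sample size to lie within $\varepsilon\sqrt n$ of $n$. This event has nonvanishing probability, and ordinary weak convergence handles it (Section 2).

Second, the contributions of all intervals of length $h_n$ to an increment of the process are controlled by a single Hilbert space norm. This gives an exponential bound for all pairs of kernels, so that ordinary chaining applies (Section 3).

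Third, all the covariances we need, including the one with the sample size, follow from a normal limit at each Lebesgue point of $f$ and dominated convergence. No rate of convergence enters (Section 4).

From the earlier work we keep Poissonization, the cutting of the line into one-dependent pieces, and the study of the statistic jointly with the sample size. Other debts are recorded where they occur. Apart from textbook probability and integration theory, we quote only the bounded differences inequality and the usual entropy bound, stated as Facts 3.1 and 3.2. The proof of Theorem 1.1 ends in Section 4. Section 5 is needed only for Theorem 1.2.

## 2. Poissonization and de-Poissonization

The next lemma is our only passage from Poisson samples to samples of fixed size.

**LEMMA 2.1.** *Let $F_n,G_n$ be Bochner integrable random elements of a separable Banach space $B$, and let $\zeta_n$ be real random variables. Assume that:*

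(i) *$F_n$ is independent of $\zeta_n$, and $\|G_n-F_n\|\le\kappa|\zeta_n|$ for a constant $\kappa$;*

(ii) *$(G_n-EG_n,\zeta_n)\xrightarrow{d}(\xi,Z)$ in $B\times\mathbf R$, where $Z$ is standard normal and independent of $\xi$;*

(iii) *$\sup_nE(\|G_n-EG_n\|^2+\zeta_n^2)<\infty$.*

*Then $\|EF_n-EG_n\|\to0$ and $F_n-EF_n\xrightarrow{d}\xi$ in $B$.*

PROOF. Let $H:B\to\mathbf R$ be bounded and 1-Lipschitz, let $\varepsilon>0$, and put $A_n:=\{|\zeta_n|\le\varepsilon\}$. The function $(y,z)\mapsto H(y)I(|z|\le\varepsilon)$ is bounded and almost surely continuous at $(\xi,Z)$. Hence (ii) gives $\Pr(A_n)\to\Pr\{|Z|\le\varepsilon\}>0$ and
$$E[H(G_n-EG_n)\mid A_n]\to E\big[H(\xi)\,\big|\,|Z|\le\varepsilon\big]=EH(\xi).$$
By (i), the left side differs by at most $\kappa\varepsilon$ from
$$E[H(F_n-EG_n)\mid A_n]=EH(F_n-EG_n).$$
As $\varepsilon$ and $H$ are arbitrary, $F_n-EG_n\xrightarrow{d}\xi$.

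It remains to correct the centering. If $Y_n\xrightarrow{d}Y$ in $B$ and $\sup_nE\|Y_n\|^2<\infty$, then $EY_n\to EY$ in norm: take almost surely convergent versions and use uniform integrability. By (i) and (iii), this applies to $G_n-EG_n$, giving $E\xi=0$, and to $F_n-EG_n$, giving $EF_n-EG_n\to0$. $\square$

**REMARK 2.1.** It is an old principle that joint convergence implies conditional convergence when the conditional laws vary regularly with the conditioning value. Steck (1957) and Sweeting (1989) use equicontinuity for this purpose, and Nerman (1998) and Janson (2007) use monotonicity. Lemma 2.1 is an elementary instance of the equicontinuous kind. The coupling to which we apply it is also classical; see Penrose and Yukich (2001) for its use in de-Poissonization.

From now on $h=h_n$. Let $\eta$ be Poisson with mean $n$ and independent of the $X_i$, and put $\zeta_n:=(\eta-n)/\sqrt n$. For square-integrable $K$ with compact support, define
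$$U^K(x):=\frac1{\sqrt{nh}}\bigg\{\sum_{i=1}^{\eta}K\Big(\frac{x-X_i}h\Big)-nEK\Big(\frac{x-X}h\Big)\bigg\},$$
and let $\bar U^K$ be the same expression with $n$ in place of $\eta$. Both are linear in $K$. Set
$$F_n(K):=h^{-1/2}\|\bar U^K\|_1,\qquad G_n(K):=h^{-1/2}\|U^K\|_1,\qquad\tilde\xi_n:=G_n-EG_n.$$
Then $\xi_n=F_n-EF_n$.

For $K\in\mathcal L$, the function $K((\cdot-X_i)/h)$ has $L_1$-norm $h\|K\|_1\le h\|K\|_2$. So the triangle inequality gives, on $\mathcal L$,
$$|G_n(K)-F_n(K)|\le\|K\|_2\,|\zeta_n|\tag{2.1}$$
and
$$|G_n(K_1)-G_n(K_2)|\le\frac{\eta+n}{\sqrt n}\,\partial_2(K_1,K_2).\tag{2.2}$$
The bound (2.2) also holds for $F_n$, with $n$ in place of $\eta$. It shows that $\|U^K\|_1$ has all moments, which justifies the uses of Fubini's theorem below.

Under (1.2) or (1.3), $\mathcal K$ is totally bounded and $\kappa:=\sup_{K\in\mathcal K}\|K\|_2$ is finite. We may add the zero kernel to $\mathcal K$. Let $B$ be the space of uniformly continuous functions on $(\mathcal K,\partial_2)$, with the supremum norm $\|\cdot\|$. It is a separable closed subspace of $\ell^\infty(\mathcal K)$, and the evaluations generate its Borel $\sigma$-algebra. By (2.2), $F_n$ and $G_n$ are Bochner integrable random elements of $B$. By (2.1), they satisfy condition (i) of Lemma 2.1. Conditions (ii) and (iii) concern the Poisson sample alone.

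To verify them we use the intervals
$$I_j:=[jh,(j+1)h),\qquad J_j:=[(j-\tfrac12)h,(j+\tfrac32)h),\qquad j\in\mathbf Z.$$
The points $X_1,\dots,X_\eta$ form a Poisson process, whose restrictions to disjoint sets are independent. For $K\in\mathcal L$, the variable $U^K(x)$ depends only on the points in $[x-h/2,x+h/2]$. Thus the restriction of $U^K$ to $I_j$ depends only on the points in $J_j$. Note that $J_i\cap J_j=\varnothing$ when $|i-j|\ge2$.

## 3. Increments of the Poissonized process and the tightness part of Theorem 1.1

We need two standard results.

**FACT 3.1** [McDiarmid (1989); for this form see Boucheron, Lugosi and Massart (2013), Theorem 6.2 and its proof]. *Let $R$ be a function of $m$ independent random variables that changes by at most $c$ when any one of them is changed. Then $Ee^{s(R-ER)}\le e^{s^2mc^2/8}$ for all real $s$.*

**FACT 3.2** [van der Vaart and Wellner (1996), Lemma 2.2.1 and Theorem 2.2.4]. *Let $\alpha\in\{1,2\}$ and $0<C<\infty$, and let $(T,d)$ be a pseudometric space with $\int_0^\infty(\log N(T,d,\varepsilon))^{1/\alpha}d\varepsilon<\infty$. There is a finite function $\omega$, with $\omega(\delta)\to0$ as $\delta\to0$, such that*
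$$E\sup_{d(s,t)\le\delta}|Y(s)-Y(t)|^2\le\omega(\delta),\qquad\delta>0,$$
*for every process $Y$ on $T$ that has continuous paths and satisfies*
$$\Pr\{|Y(s)-Y(t)|>u\,d(s,t)\}\le Ce^{-u^\alpha/C},\qquad s,t\in T,\ u>0.$$

**PROPOSITION 3.1.** *For all $n$, $h$ and $f$, and all $K_1,K_2\in\mathcal L$ with $\partial_2(K_1,K_2)>0$,*
$$E\exp\bigg\{\frac{|\tilde\xi_n(K_1)-\tilde\xi_n(K_2)|}{2\,\partial_2(K_1,K_2)}\bigg\}\le2e^{25}.$$

PROOF. By homogeneity we may assume that $L:=K_1-K_2$ has $\|L\|_2=1$. Write
$$\Delta:=\tilde\xi_n(K_1)-\tilde\xi_n(K_2)=\sum_j(D_j-ED_j),\qquad D_j:=h^{-1/2}\int_{I_j}\big(|U^{K_1}|-|U^{K_2}|\big)\,dx.$$
By the triangle and Cauchy–Schwarz inequalities,
$$D_j^2\le\int_{I_j}(U^L)^2\,dx.\tag{3.1}$$
So, with $Q:=\|U^L\|_2$, we have $\sum_j|D_j|^r\le Q^r$ for all $r\ge2$.

We first bound $Ee^Q$. The independent functions $v_i:=(nh)^{-1/2}L((\cdot-X_i)/h)$ have $L_2$-norm $n^{-1/2}$. Hence
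$$Q\le R+|\zeta_n|,\qquad\text{where }R:=\|\bar U^L\|_2=\Big\|\sum_{i=1}^n(v_i-Ev_i)\Big\|_2.$$
By orthogonality $ER^2\le1$, so Fact 3.1 with $c=2/\sqrt n$ gives $Ee^R\le e^{3/2}$. Also,
$$Ee^{s(\eta-n)}=\exp\{n(e^s-1-s)\}\le e^{ns^2}\qquad\text{for }|s|\le1,$$
so that $Ee^{|\zeta_n|}\le2e$. Since $R$ and $\zeta_n$ are independent, $Ee^Q\le2e^{5/2}<25$.

Now use $\log y\le y-1$. For either choice of sign,
$$\sum_j\log Ee^{\pm(D_j-ED_j)}\le\sum_jE\big(e^{\pm D_j}-1\mp D_j\big)\le E\sum_{r\ge2}\frac{Q^r}{r!}\le25,$$
and every term on the left is nonnegative. Split $\Delta=\Delta_0+\Delta_1$ according to the parity of $j$. Each $\Delta_i$ is a sum of independent terms, so Fatou's lemma gives $Ee^{\pm\Delta_i}\le e^{25}$. By convexity, $Ee^{\pm\Delta/2}\le e^{25}$. $\square$

Expanding the exponential interval by interval follows Proposition 3.1 of GMZ. Their estimate requires bounded kernels at distance at least of order $n^{-1/2}$. The use of $Q$ removes both requirements.

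**COROLLARY 3.1.** *Under (1.2), the sequence $\tilde\xi_n$ is tight in $B$ and $\sup_nE\|\tilde\xi_n\|^2<\infty$.*

PROOF. By Proposition 3.1 and Markov's inequality, Fact 3.2 applies to all the $\tilde\xi_n$, with $\alpha=1$ and the same $\omega$. Since $\tilde\xi_n(0)=0$, we get $E\|\tilde\xi_n\|^2\le\omega(\delta)$ for any $\delta>\kappa$. Tightness then follows from the Arzelà–Ascoli criterion, because $\omega(\delta)\to0$ as $\delta\to0$. $\square$

## 4. The finite-dimensional part of Theorem 1.1 and the end of its proof

In this section $h\to0$ and $nh\to\infty$. If $L$ is bounded and has compact support, then $U^L(x)$ is a centered compound Poisson variable with cumulants
$$c_r(x)=(nh)^{1-r/2}\int L^r(u)f(x-hu)\,du,\qquad r\ge2.\tag{4.1}$$
We draw three consequences.

First, if $x$ is a Lebesgue point of $f$, the integral in (4.1) tends to $f(x)\int L^r$. Thus $c_2(x)\to f(x)\|L\|_2^2$, and $c_r(x)\to0$ for $r\ge3$. By the method of moments, at every Lebesgue point and for all such $L$,
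$$U^L(x)\xrightarrow{d}\sqrt{f(x)}\,W(L),\quad\text{with convergence of all moments.}\tag{4.2}$$

Second, integrating $c_2$ gives
$$\int E\,U^L(x)^2\,dx=\|L\|_2^2.\tag{4.3}$$

Third, if also $L\in\mathcal L$, then $hc_2(x)\le\|L\|_\infty^2\Pr\{|X-x|\le h/2\}$, which tends to 0 uniformly in $x$. Therefore
$$h\int E\,U^L(x)^4\,dx=h\int(3c_2^2+c_4)\,dx\le3\|L\|_2^2\,\sup_xhc_2(x)+\frac{\|L\|_4^4}n\to0.\tag{4.4}$$

Let $\phi$ stand for either the absolute value or the identity, and put
$$S_n(\phi,K):=h^{-1/2}\int\phi(U^K(x))\,dx.$$
This notation covers both the statistic and the sample size. Indeed, with $K_0:=I_{[-1/2,1/2]}$,
$$G_n(K)=S_n(|\cdot|,K)\qquad\text{and}\qquad\zeta_n=S_n(\mathrm{id},K_0).\tag{4.5}$$

**LEMMA 4.1.** *For bounded $K_1,K_2\in\mathcal L$ and $\phi_1,\phi_2\in\{|\cdot|,\mathrm{id}\}$,*
$$\operatorname{Cov}\big(S_n(\phi_1,K_1),S_n(\phi_2,K_2)\big)\to\int_{-1}^1\gamma(t)\,dt,$$
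*where $\gamma(t):=\operatorname{Cov}\big(\phi_1(W(K_1)),\phi_2(W(K_2(\cdot+t)))\big)$.*

PROOF. The variables $U^{K_1}(x)$ and $U^{K_2}(y)$ are independent when $|x-y|>h$. As in Lemma 6.5 of GMZ, substitute $y=x+th$. Since $U^{K_2}(x+th)=U^{K_2(\cdot+t)}(x)$, the covariance equals $\int_{-1}^1\int g_n(x,t)\,dx\,dt$, where
$$g_n(x,t):=\operatorname{Cov}\big(\phi_1(U^{K_1}(x)),\,\phi_2(U^{K_2(\cdot+t)}(x))\big).$$
By linearity in $L$ and the Cramér–Wold device, (4.2) holds jointly for $K_1$ and $K_2(\cdot+t)$. Fourth moments stay bounded, so $g_n(x,t)\to f(x)\gamma(t)$ for every $t$ and every Lebesgue point $x$, hence almost everywhere. At the same points,
$$|g_n(x,t)|\le\tfrac12E\big[U^{K_1}(x)^2+U^{K_2(\cdot+t)}(x)^2\big]\to\tfrac12f(x)\big(\|K_1\|_2^2+\|K_2\|_2^2\big).$$
By (4.3), these majorants have the same integral over $\mathbf R\times[-1,1]$ as their limit. The dominated convergence theorem, in its form with converging majorants [Pratt (1960)], gives the result, since $\int f=1$. $\square$

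**PROPOSITION 4.1.** *For bounded $K_1,\dots,K_k\in\mathcal L$,*
$$\big(\tilde\xi_n(K_1),\dots,\tilde\xi_n(K_k),\zeta_n\big)\xrightarrow{d}\big(\xi(K_1),\dots,\xi(K_k),Z\big),$$
*where $\xi$ is centered Gaussian with covariance $\sigma$, and $Z$ is standard normal and independent of $\xi$.*

PROOF. The covariance matrices converge to that of the asserted limit. Indeed, $\operatorname{Var}\zeta_n=1$, while (1.1), (4.5) and Lemma 4.1 give
$$\operatorname{Cov}(\tilde\xi_n(K_i),\tilde\xi_n(K_l))\to\sigma(K_i,K_l),\qquad\operatorname{Cov}(\tilde\xi_n(K_i),\zeta_n)\to0.$$
The second limit is zero because $W$ and $-W$ have the same law, so that $E[\,|W(K)|\,W(L)]=0$ for all $K$ and $L$.

Fix a linear combination $T_n:=a_0\zeta_n+\sum_{i=1}^ka_i\tilde\xi_n(K_i)$, and let $\tau^2:=\lim\operatorname{Var}T_n$. We must show that $T_n\xrightarrow{d}\tau Z$, and we may assume $\tau>0$. Write $T_n=\sum_jy_j$, where
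$$y_j:=h^{-1/2}\int_{I_j}(V-EV)\,dx,\qquad V:=a_0U^{K_0}+\sum_{i=1}^ka_i|U^{K_i}|.$$
Hölder's inequality, (4.3) and (4.4) give, with $C$ independent of $n$,
$$\sum_jEy_j^2\le\int EV^2\,dx\le C,\qquad\delta_n:=\sum_jEy_j^4\le16h\int EV^4\,dx\to0.$$

We finish with Bernstein's blocking argument, as in Hoeffding and Robbins (1948). Choose integers $\ell=\ell_n\ge2$ with $\ell\to\infty$ and $\ell^3\delta_n\to0$. On some residue class modulo $\ell$, the sum of the $Ey_j^2$ is at most $C/\ell$. The $y_j$ in this class are independent, so their sum tends to 0 in $L_2$. Delete them.

What remains consists of runs of $\ell-1$ consecutive terms. The sums $b_m$ over these runs are centered and independent, and
$$\sum_mEb_m^2\to\tau^2,\qquad\sum_mEb_m^4\le\ell^3\delta_n\to0.$$
Discard all but finitely many runs, at a cost of at most $1/n$ in variance. Lyapunov's theorem then gives $T_n\xrightarrow{d}\tau Z$. $\square$

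COMPLETION OF THE PROOF OF THEOREM 1.1. By Corollary 3.1, the pairs $(\tilde\xi_n,\zeta_n)$ are tight in $B\times\mathbf R$, and Proposition 4.1 identifies all their subsequential limits. This is condition (ii) of Lemma 2.1. Condition (iii) is in Corollary 3.1, and (i) was checked in Section 2. Hence $\xi_n=F_n-EF_n\xrightarrow{d}\xi$ in $B$, and therefore in $\ell^\infty(\mathcal K)$. $\square$

**REMARK 4.1.** The condition $\sqrt n\,h_n\to\infty$ enters GMZ through Berry–Esseen errors at two points: the comparison of the two centerings (their Lemma 6.3) and the covariance with the Poisson count (their Lemma 6.7). Here the first is a conclusion of Lemma 2.1 and the second is a case of Lemma 4.1. This is why $nh_n\to\infty$ suffices.

## 5. Proof of Theorem 1.2

It is enough to extend Proposition 4.1 to all kernels in $\mathcal L$ and to prove Corollary 3.1 under (1.3). For the second task we apply the Hilbert space estimate of Section 3 on each interval separately.

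**LEMMA 5.1.** *Let $v,v_1,v_2,\dots$ be i.i.d. in a separable Hilbert space, with $\|v\|\le1$. Let $\nu$ be an independent Poisson variable with mean $\mu$, and put $R:=\|\sum_{i=1}^\nu v_i-\mu Ev\|$. Then*
$$E\cosh(sR)\le e^{8s^2\mu}\qquad\text{for }|s|\le1/2.$$

PROOF. Let $R_m:=\|\sum_{i=1}^m(v_i-Ev)\|$, so that $ER_m\le\sqrt m$. By Fact 3.1, for every real $a$,
$$E\cosh(aR_m)\le\cosh(a\sqrt m)\,e^{a^2m/2}\le e^{a^2m}.$$
Since $R\le R_\nu+|\nu-\mu|$, convexity gives, for $|s|\le1/2$,
$$E\cosh(sR)\le\tfrac12Ee^{4s^2\nu}+\tfrac12E\cosh\big(2s(\nu-\mu)\big)\le\tfrac12e^{8s^2\mu}+\tfrac12e^{4s^2\mu}.$$
The last step uses $Ee^{a\nu}=\exp\{\mu(e^a-1)\}$ and $e^a-1\le a+a^2$ for $|a|\le1$. $\square$

PROOF OF THEOREM 1.2. For $K\in\mathcal L$, let $K^{(M)}:=K\,I(|K|\le M)$. By Proposition 3.1, with an absolute constant $C$,
$$\sup_nE\big(\tilde\xi_n(K)-\tilde\xi_n(K^{(M)})\big)^2\le C\,\|K-K^{(M)}\|_2^2\to0\qquad\text{as }M\to\infty.$$
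By (1.1), $\sigma$ is $L_2$-continuous on $\mathcal L\times\mathcal L$. Hence Proposition 4.1 holds for all kernels in $\mathcal L$. GMZ use the same truncation for a single kernel.

Next take $L$, $D_j$, $\Delta$ and $\Delta_i$ as in the proof of Proposition 3.1, with $\|L\|_2=1$, and put $p_j:=\Pr\{X\in J_j\}$. If $p_j=0$, then $D_j=0$ almost surely. Otherwise, $\sqrt n\,\|U^L\|_{L_2(I_j)}$ is distributed as the variable $R$ of Lemma 5.1, where $\mu=np_j$ and $v$ is the restriction of $h^{-1/2}L((\cdot-X)/h)$ to $I_j$, conditioned on $X\in J_j$.

Let $D_j'$ be an independent copy of $D_j$. By Jensen's inequality, symmetry, convexity and (3.1), for $|\lambda|\le\sqrt n/4$,
$$Ee^{\lambda(D_j-ED_j)}\le E\cosh\big(\lambda(D_j-D_j')\big)\le E\cosh(2\lambda D_j)\le e^{32\lambda^2p_j}.$$
The $p_j$ of each parity sum to 1. So $Ee^{\lambda\Delta_i}\le e^{32\lambda^2}$, and hence $Ee^{\lambda\Delta/2}\le e^{32\lambda^2}$. Taking $\lambda=\pm u/128$ yields
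$$\Pr\{|\Delta|>u\}\le2e^{-u^2/512},\qquad0<u\le32\sqrt n.$$

On $\{\eta\le2n\}$, inequality (2.2) gives $|\Delta|\le(\eta+3n)/\sqrt n\le5\sqrt n$. So the last bound holds for $\Delta\,I(\eta\le2n)$ and all $u>0$. Fact 3.2 with $\alpha=2$ now shows, as in Corollary 3.1, that the processes $\tilde\xi_nI(\eta\le2n)$ are tight in $B$ and that their norms have bounded second moments.

The event $\{\eta>2n\}$ has probability at most $1/n$, and on it
$$\|\tilde\xi_n\|\le\kappa(\eta+3n)/\sqrt n\le5\kappa\zeta_n.$$
Thus both conclusions of Corollary 3.1 hold under (1.3), and Lemma 2.1 applies as before. $\square$
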